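# The Finest Block-Diagonalization of Inexact Matrices, up to a Quasi-Polynomial Factor

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Many large SDPs (semidefinite programs) can be solved only because their data matrices lie in a small $*$-subalgebra. Kojima, Kojima and Hara [11] showed that primal-dual interior-point methods work inside any such algebra. They also showed that an orthogonal change of basis turns it into a direct sum of repeated full matrix algebras over $\mathbb R$, $\mathbb C$ and $\mathbb H$. Several numerical methods for finding this basis followed ([6, 14, 15, 16]). The algebra generated by a list of matrices is discontinuous, however: an arbitrarily small error usually turns it into the full matrix algebra. We address two questions.

(a) If the data are known only up to an error $\delta$, is there one decomposition which nearly fits them and is at least as fine as *every* decomposition fitting them within $\delta$?

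(b) Can the decomposition be found at about the cost of applying it to the data?

The methods of [14, 16] treat exact data and diagonalize a generic symmetric element of the algebra. A random linear combination of the data need not be generic ([12]; see [19] for recent work), so products of the data may have to be formed first. The methods of [6] and [7] start from a basis of the algebra and from random elements of it, respectively.

For inexact data, Maehara and Murota [15] use the small eigenvalues of a matrix of order $n^2$. They control the error of the decomposition returned, but prove it finest only in the exact case. The perturbation bounds of [4] depend on how well the true blocks are separated and how far they are from being reducible. He and Kressner [9] need no separation, but treat only perturbations of commuting symmetric matrices.

The perturbation theory of operator algebras ([5, 10]) replaces an approximate algebra by an exact one. To obtain an approximate algebra from the data in this way, one needs a wide gap among the $n^2$ eigenvalues just mentioned. There need be no such gap near $\delta$, and a pigeonhole search for one loses a factor exponential in a power of $n$. To our knowledge, no guarantee of the kind asked in (a) has been proved without a separation assumption.

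Let $\mathcal M_n$ be the algebra of $n\times n$ real matrices, $n\ge2$, with the spectral norm $\|\cdot\|$ and the Frobenius norm $\|\cdot\|_F$. We write $[X,Y]=XY-YX$. A *$*$-subalgebra* is a linear subspace of $\mathcal M_n$ which contains $I$ and is closed under products and transposition. Complex and quaternion data are included through the real representation $\tilde\rho$ of [11, Section 5.1].

We always assume that the list $A=(A_1,\dots,A_m)$ of data contains the transposes of its members; this at most doubles $m$. Put
$$\operatorname{dist}(A,\mathcal T)=\max_i\min_{X\in\mathcal T}\|A_i-X\|.$$
For $*$-subalgebras $\mathcal T$ and $\mathcal S$, we say that $\mathcal T$ is *$\eta$-finer* than $\mathcal S$ if
$$U\mathcal TU^T\subset\mathcal S\quad\text{for an orthogonal matrix }U\text{ with }\|U-I\|\le\eta .$$
Then $\mathcal T$ has, in nearly the same position, every block splitting, every repetition of blocks and every complex or quaternion structure that $\mathcal S$ has.

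An example shows that some loss in (a) is unavoidable. Let $m=1$ and $A_1=2\delta\operatorname{diag}(1,2,\dots,n)$. Let $\mathcal S_j$ consist of the diagonal matrices whose $j$th and $(j+1)$st entries agree, so that $\operatorname{dist}(A,\mathcal S_j)\le\delta$. Suppose that $\mathcal T$ is $\eta$-finer than every $\mathcal S_j$, with $\eta<1/4$. An orthogonal projection in $\mathcal T$ is at distance less than $1/2$ from a diagonal projection in each $\mathcal S_j$. These diagonal projections must coincide, so they equal $O$ or $I$. Hence the symmetric elements of $\mathcal T$ are scalar, and $\operatorname{dist}(A,\mathcal T)=(n-1)\delta$.

Except in Section 3.4, we count real arithmetic operations and use the eigendecomposition of a symmetric matrix as a subroutine. Let $\mathsf M(n)$ bound the cost of one product or one such eigendecomposition of order $n$, with $\mathsf M(n)/n^2$ nondecreasing. Our results make no genericity or separation assumption.

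- For any data and any $\delta>0$, there is a $*$-subalgebra at distance at most $\sqrt m\,n^{O(\log n)}\delta$ from the data which is $\frac15$-finer than every $*$-subalgebra within distance $\delta$. It is computed with polynomially many operations (Theorem 4.1).
- For data of norm at most $1$, a deterministic method of cost $O(m\,\mathsf M(n)\log n)$ finds a $*$-subalgebra within distance $\epsilon$, together with its complete decomposition. It is $\epsilon$-finer than every $*$-subalgebra within the smaller distance $(\epsilon/mn)^{O(\log n)}$ (Theorem 3.1). Polylogarithmically many bits of precision suffice (Theorem 3.5).
- The distance between two lists of matrices up to simultaneous orthogonal or unitary similarity is approximated within the factor $\sqrt m\,n^{O(\log n)}$ with polynomially many operations (Theorem 5.1).

Section 2 collects the facts on $*$-subalgebras that we need. Section 3 presents the method. Like Littlewood's reduction ([13, 17]), it splits and identifies blocks by spectral decompositions. The new point is that all unfinished blocks shrink geometrically, so that errors are amplified only $O(\log n)$ times. Section 4 applies the method to the matrices which almost commute with the data and so answers (a). Section 5 treats distances between orbits.

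## 2. Fundamental Properties of $*$-Subalgebras.

By Theorem 5.4 of [11], every $*$-subalgebra $\mathcal T$ has a *standard form*
$$Q^T\mathcal TQ=\bigoplus_a\Big\{\operatorname{diag}(\underbrace{B,\dots,B}_{\ell_a}) : B\in\tilde\rho(\mathcal M_{k_a}(\mathbb K_a))\Big\},\tag{1}$$
where $Q$ is orthogonal and $\mathbb K_a\in\{\mathbb R,\mathbb C,\mathbb H\}$. To compute $\mathcal T$ means to compute $Q$ and the triples $(k_a,\ell_a,\mathbb K_a)$.

The $a$th summand acts by left multiplication on the $k_a\times\ell_a$ matrices over $\mathbb K_a$. The commutant $\mathcal T'$ consists of the right multiplications. Conjugate transposition of these rectangular matrices, which is a signed permutation of real coordinates, therefore gives a standard form of $\mathcal T'$. We also see from (1) that $\mathcal T''=\mathcal T$, and that $\mathcal T$ is spanned by the compact group $\mathcal O(\mathcal T)$ of its orthogonal matrices. Hence the Haar average
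$$\mathsf E_{\mathcal T}(X)=\int_{\mathcal O(\mathcal T')}ZXZ^T\,dZ$$
is the orthogonal projection onto $\mathcal T$ for the trace inner product, and
$$\|X-\mathsf E_{\mathcal T}(X)\|\le\max\{\|[Z,X]\| : Z\in\mathcal O(\mathcal T')\}.\tag{2}$$

The next lemma is a real, finite-dimensional form of Christensen's theorem on near inclusions [5]. We prove it by the averaging iteration for approximate representations (see [8]).

**Lemma 2.1.** *Let $\mathcal T$ and $\mathcal S$ be $*$-subalgebras. Suppose that $\|[Z,X]\|\le\gamma\le1/100$ for all $X\in\mathcal O(\mathcal T)$ and $Z\in\mathcal O(\mathcal S')$. Then $\mathcal T$ is $56\gamma$-finer than $\mathcal S$.*

*Proof:* All integrals are over $\mathcal O(\mathcal T)$. For a continuous map $\phi:\mathcal O(\mathcal T)\to\mathcal S$ with $\|\phi(x)-x\|\le1/2$, put
$$c(x,y)=\phi(xy)\phi(y)^{-1},\qquad d(\phi)=\max_{x,y}\|c(x,y)-\phi(x)\|,\qquad \phi^+(x)=\int c(x,y)\,dy .$$
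Then $\phi^+$ takes values in $\mathcal S$ and differs from $\phi$ by at most $d(\phi)$. Since $c(x_1x_2,y)=c(x_1,x_2y)c(x_2,y)$, we have
$$\phi^+(x_1x_2)-\phi^+(x_1)\phi^+(x_2)=\int\big(c(x_1,x_2y)-\phi^+(x_1)\big)\big(c(x_2,y)-\phi^+(x_2)\big)\,dy .$$
The right side has norm at most $4d(\phi)^2$. Thus $d(\phi^+)\le8d(\phi)^2$ as long as $\|\phi^+(x)-x\|\le1/2$.

Start from $\phi=\mathsf E_{\mathcal S}$. By (2), $\|\phi(x)-x\|\le\gamma$, and so $d(\phi)\le6\gamma$. Each iteration at least halves $d$. The iterates therefore stay within $13\gamma$ of the inclusion map, and converge uniformly to a homomorphism $\psi$ with values in $\mathcal S$.

Put $Y=\int\psi(y)y^{-1}dy$ and $R=\int\psi(y)^T\psi(y)\,dy\in\mathcal S$. Then $\psi(x)Y=Yx$, and $\psi_1(x)=R^{1/2}\psi(x)R^{-1/2}$ is an orthogonal matrix in $\mathcal S$. Both $Y$ and $R^{1/2}$ are within $13\gamma$ of $I$, so $\|R^{1/2}Y-I\|\le28\gamma$. The matrix $R^{1/2}Y$ intertwines two orthogonal representations, and hence so does its orthogonal polar factor $U$. Thus $UxU^T=\psi_1(x)\in\mathcal S$ for all $x\in\mathcal O(\mathcal T)$, and $\|U-I\|\le56\gamma$. ∎

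## 3. A Decomposition Method.

**Theorem 3.1.** *There is an absolute constant $c$ with the following property. Let $\|A_i\|\le1$ $(i=1,\dots,m)$, $0<\epsilon\le1/2$ and $L=(mn/\epsilon)^{c\log n}$. The Decomposition Method below computes, deterministically and at cost $O(m\,\mathsf M(n)\log n)$, a $*$-subalgebra $\mathcal T$ such that:*

*(A) $\operatorname{dist}(A,\mathcal T)\le\epsilon$.*

*(B) For all $X\in\mathcal T$ and $Z\in\mathcal M_n$,*
$$\|[Z,X]\|\le L\,\|X\|\max_i\|[Z,A_i]\| .$$
*In particular, $\mathcal T$ lies in the $*$-subalgebra generated by the data.*

*(C) $\mathcal T$ is $\epsilon$-finer than every $*$-subalgebra $\mathcal S$ with $\operatorname{dist}(A,\mathcal S)\le\epsilon/(200L)$.*

### 3.1. Clusters and Frames.

Fix the parameters
$$N=40mn^2,\qquad \tau=\Big(\frac{\epsilon}{9n}\Big)^2,\qquad w=\frac{\tau^2}{2N},\qquad g=\frac w{2n}.$$
All subspaces below lie in $\mathbb R^n$, and $P_V$ is the orthogonal projection onto $V$. A linear map defined on $V$ is identified with the $n\times n$ matrix that extends it by zero on $V^\perp$.

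To *cluster* a list of at most $n+1$ real numbers, sort it and divide it into consecutive groups. Neighbors in different groups must differ by at least $g$, and neighbors in the same group by at most $2g$. Any such division may be used. Each group, or *cluster*, has diameter at most $w$. Clustering the eigenvalues of a symmetric operator on $V$ decomposes $V$ into *cluster spaces*.

Let $C$ be a map on $V$ with $\|C\|\le1$. Cluster the eigenvalues of $C^TC$ together with one additional $0$, and discard the cluster containing this $0$. Put $h(t)=0$ on the discarded cluster and $h(t)=t^{-1/2}$ on the others. We call the partial isometry $C\,h(C^TC)$ the *essential part* of $C$. A unit vector $v\in V$ orthogonal to its initial space satisfies $\|Cv\|^2\le w$.

A *class* $(V;E_1,\dots,E_k)$ consists of a nonzero subspace $V$, its *base*, and isometries $E_s$ from $V$ into $\mathbb R^n$. The subspaces $E_sV$ are its *ranges*. A *frame* is a set of classes whose ranges, taken together, form an orthogonal decomposition of $\mathbb R^n$. To *split* a class along an orthogonal decomposition $V=\bigoplus_jV_j$ is to replace it by the classes $(V_j;E_1P_{V_j},\dots,E_kP_{V_j})$ with $V_j\ne\{0\}$. The *links* from a class $a$ to a class $b$ are the maps
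$$E_{b,t}^TA_iE_{a,s}:V_a\to V_b .$$
They are called *loops* if $a=b$.

A *unit system* on a subspace $Y$ is one of the sets
$$\{P_Y\},\qquad\{P_Y,J_1\},\qquad\{P_Y,J_1,J_2,J_1J_2\},$$
where $J_1$ and $J_2$ are skew-symmetric orthogonal operators on $Y$ with $J_1J_2=-J_2J_1$. It spans a copy of $\mathbb R$, $\mathbb C$ or $\mathbb H$. Its members other than $P_Y$ are its *imaginary units*. Each class is either *active* or *closed*. A closed class carries a unit system on its base and is never changed again.

### 3.2. Shrinking the Active Classes.

In this subsection all active bases have dimension at most $r$. A subspace is *large* if its dimension exceeds $2r/3$, and *small* otherwise. Clusters and classes are called large or small according to their cluster spaces and bases. In a space of dimension at most $r$, the orthogonal complement of a large subspace is small, and any three large subspaces have a common unit vector.

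A map $C$ on $V$ is *strong* if its essential part has rank greater than $2r/3$. It is *weak* if every large subspace of $V$ contains a unit vector $v$ with $\|Cv\|^2\le w$. A map which is not strong is weak, and so is any map of rank at most $2r/3$.

We need three lemmas. The first finds either a balanced splitting or a large common approximate eigenspace.

**Lemma 3.2.** *Let $V$ be large with $\dim V\le r$, and let $S_1,\dots,S_p$ $(1\le p\le N)$ be symmetric operators on $V$ of norm at most $1$. If $S_j$ has a large cluster, let $\lambda_j$ be any number within $2w$ of every eigenvalue in it. If all $S_j$ have one, put*
$$G_t=\sum_{j\le t}(S_j-\lambda_jP_V)^2\qquad(t=0,1,\dots,p).$$
*With $O(p)$ products and eigendecompositions on $V$, we can find a sum $W$ of cluster spaces of one of the $S_j$ or $G_t$ such that either*

*(i) $W$ and $V\ominus W$ are both small, or*

*(ii) $W$ is a large cluster space of $G_p$, and $\|(S_j-\lambda_jP_V)P_W\|\le\tau$ for every $j$.*

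*Proof:* Suppose that one of these operators has no large cluster. If it has a cluster space of dimension at least $r/3$, take that space as $W$. Otherwise add cluster spaces until the dimension reaches $r/3$. In both cases (i) holds.

Now suppose that all of them have a large cluster. Let $x_t$ be the largest eigenvalue in the large cluster of $G_t$, so that $x_0=0$. Take a unit vector $v$ common to the large cluster spaces of $G_{t-1}$, $S_t$ and $G_t$. Then
$$x_t-w\le v^TG_tv=v^TG_{t-1}v+\|S_tv-\lambda_tv\|^2\le x_{t-1}+4w^2 .$$
Since $4w\le1$, we get $x_p\le2Nw=\tau^2$. Every unit vector $v$ in the large cluster space of $G_p$ thus satisfies $\|S_jv-\lambda_jv\|^2\le v^TG_pv\le\tau^2$. ∎

**Lemma 3.3.** *We can replace the large active classes by new active classes, with bases of dimension at most $r$, so that every link between two distinct large active classes is weak. Every new range lies in an old range.*

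*Proof:* Form a graph on the large active classes, joining two of them if some link between them is strong. Choose a spanning tree in each connected component. Attach to each tree edge the essential part of one strong link, and use its transpose in the opposite direction.

For $a$ and $b$ in the same tree, let $T_{ba}:V_a\to V_b$ be the product of these partial isometries along the path from $a$ to $b$, with $T_{aa}=P_{V_a}$. For *each* $a$, apply Lemma 3.2 on $V_a$ to the operators $T_{ba}^TT_{ba}$, where $b$ runs over the tree. For $b=a$ we take $\lambda_a=1$.

If (i) occurs at every vertex of a tree, we split all its classes accordingly into small ones.

Otherwise fix a vertex $a$ at which (ii) occurs, with a subspace $W$ and numbers $\lambda_b$. We claim that $\lambda_b\ge1-2j\tau$ when $b$ is at distance $j$ from $a$. For such $b$ the claim gives
$$\|T_{ba}v\|^2\ge1-2n\tau\ge\tfrac12\quad\text{for all unit vectors }v\in W.\tag{3}$$
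Assume the claim for $b$, and let $T_{b'a}=UT_{ba}$ for a next vertex $b'$. By (3), $T_{ba}W$ is a large subspace of $V_b$, so it has a nonzero vector in common with the initial space of $U$. Hence $\|T_{b'a}v\|=\|T_{ba}v\|$ for some unit vector $v\in W$. This gives $|\lambda_{b'}-\lambda_b|\le2\tau$, and the claim follows by induction.

By (3), the essential part $F_b$ of $T_{ba}P_W$ is an isometry from $W$ into $V_b$. Replace the classes of the tree by one class with base $W$ and all the isometries $E_{b,t}F_b$, together with the restrictions of the old classes to the small subspaces $V_b\ominus F_bW$.

Each tree now leaves at most one large class. A link between two of these has the form $F_{b'}^TMF_b$, where $M$ is an old link between different trees. Since $M$ is not strong, it is weak. Since $F_b$ is an isometry and $\|F_{b'}\|\le1$, the new link is weak too. ∎

**Lemma 3.4.** *Let $(V;E_1,\dots,E_k)$ be a large active class of the frame given by Lemma 3.3. We can find either an orthogonal decomposition of $V$ into at most three small subspaces, or a large subspace $W\subset V$ with a unit system $\mathcal J_W$ on it such that*
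$$\|MP_W\|\le\sqrt\tau\quad\text{for every link }M\text{ from this class to another active class},\tag{4}$$
$$\min_{D\in\operatorname{span}\mathcal J_W}\|MP_W-D\|\le9\sqrt\tau\quad\text{for every loop }M\text{ of this class}.\tag{5}$$

*Proof:* (i) We first construct a unit system $\mathcal J$ on a large subspace $Y\subset V$, starting from $Y=V$ and $\mathcal J=\{P_V\}$.

Transposition and the conjugations by $J_1$ and $J_2$, as far as these are present, are commuting norm-preserving involutions of the operators on $Y$. For each loop $M$ they decompose $P_YMP_Y$ into at most eight *components* of norm at most $1$. Each component $C$ is symmetric or skew-symmetric, and commutes or anticommutes with each member of $\mathcal J$. If $C$ is skew-symmetric and commutes with an imaginary unit $J$, then $J^TC$ is symmetric. So, according to its pattern of signs, each component is of one of three kinds.

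1. $C=JS$, where $J\in\mathcal J$ and $S$ is symmetric and commutes with $\mathcal J$.
2. $C=JS$, where $J\in\mathcal J$ and $S$ is symmetric and anticommutes with some imaginary unit. Here $S^2$ commutes with $\mathcal J$.
3. $C$ is skew-symmetric and anticommutes with every imaginary unit.

Suppose that a component $C$ of the third kind is strong. Since $C^TC$ commutes with $C$ and with $\mathcal J$, the essential part $U$ of $C$ is skew-symmetric and anticommutes with the imaginary units. Its initial space is large and is invariant under $\mathcal J$ and $U$. Replace $Y$ by this space, restrict $\mathcal J$ to it, enlarge $\mathcal J$ by taking $U$ as the next of $J_1,J_2$, and compute the components again.

This happens at most twice, because only $O$ anticommutes with all of $J_1$, $J_2$ and $J_1J_2$. Afterwards all components of the third kind are weak.

(ii) Group the ranges of the small active classes into *bundles* of total dimension at most $2r/3$, all but at most one of dimension greater than $r/3$. To do so, repeatedly unite two bundles of dimension at most $r/3$. The following maps on $Y$ are weak:

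- the components of the third kind;
- the links to other large active classes, restricted to $Y$;
- the maps $RA_iE_sP_Y$, where $R$ is the projection onto a bundle;
- the maps $(P_V-P_Y)MP_Y$, where $M$ is a loop.

The last two families are weak because of their ranks.

Apply Lemma 3.2 on $Y$ to the operators $S$ from the components of the first two kinds, and to the operators $(CJ)^T(CJ)$, where $C$ is one of the listed weak maps and $J\in\mathcal J$. There are at most $36mn^2+4mn^2=N$ of them.

We may take $\lambda=0$ for all these operators except those of the first kind. Indeed, $CJ$ is weak, so a large cluster of $(CJ)^T(CJ)$ lies in $[0,2w]$. Next let $S$ anticommute with an imaginary unit $J$. A large cluster space of $S$ has a nonzero intersection with its image under $J$, so it contains a unit vector $v$ together with $Jv$. As $(Jv)^TS(Jv)=-v^TSv$, that cluster lies in $[-w,w]$.

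(iii) In case (i) of Lemma 3.2, the two parts of $Y$ and the subspace $V\ominus Y$ give the required decomposition.

In case (ii), the operator $G_p$ commutes with $\mathcal J$, because each of $(S-\lambda P_Y)^2$ and $\sum_{J\in\mathcal J}J^T(C^TC)^2J$ does. Hence $\mathcal J$ restricts to a unit system $\mathcal J_W$ on $W$. Moreover, $\|(C-\lambda J)P_W\|\le\tau$ for the components $C=JS$ of the first two kinds, and $\|CP_W\|\le\sqrt\tau$ for every listed weak map. This gives (4). For a loop $M$, the map $MP_Y$ is the sum of $(P_V-P_Y)MP_Y$ and at most eight components, which gives (5). ∎

### 3.3. The Method and Its Analysis.

**Decomposition Method.**

Step 0: Take the frame with the single active class $(\mathbb R^n;I)$. Let $r=n$.

Step 1: Change the frame as in Lemma 3.3.

Step 2: Apply Lemma 3.4 to all large active classes of this frame. In the first outcome, split the class into small classes. In the second, split it along $W\oplus(V\ominus W)$, and close the class with base $W$, giving it the unit system $\mathcal J_W$.

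Step 3: Replace $r$ by $2r/3$. If $r\ge1$, go to Step 1.

Step 4: Return a standard form of
$$\mathcal T=\operatorname{span}\{E_{a,t}JE_{a,s}^T : a\text{ a class},\ 1\le s,t\le k_a,\ J\in\mathcal J_a\}.\tag{6}$$

*Proof of Theorem 3.1:* After Step 2 no active class is large. So the active bases have dimension at most $r$ at the start of every iteration, and all classes are closed after $O(\log n)$ iterations. The space (6) is then a $*$-subalgebra isomorphic to $\bigoplus_a\mathcal M_{k_a}(\mathbb K_a)$, where $\mathbb K_a\cong\operatorname{span}\mathcal J_a$.

*Assertion (A).* Divide $A_i$ into blocks according to the final ranges. By (5), a block between two ranges of a class $a$ is within $9\sqrt\tau$ of $\operatorname{span}\mathcal J_a$.

Now let $a\ne b$, with $a$ closed no later than $b$, and consider the frame just before $a$ was closed. Ranges are only ever subdivided, so a final range of $b$ lies in a range of a class which was active at that time. If this is not the class from which $a$ came, (4) bounds the block from $a$ to $b$. If it is, the range of $b$ lies in some $E_t(V\ominus W)$, and (5) bounds the block. The blocks from $b$ to $a$ are bounded by applying this to $A_i^T$.

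Hence $A_i$ differs from an element of $\mathcal T$ by a matrix with at most $n$ block rows and columns, each block having norm at most $9\sqrt\tau$. Its norm is at most $9n\sqrt\tau=\epsilon$.

*Assertion (B).* Fix $Z$ and define the seminorm
$$|X|=\max\{\|[Z,X]\|_F,\ \|[Z,X^T]\|_F\}.$$
It satisfies $|I|=0$, $|X^T|=|X|$ and $|XY|\le|X|\,\|Y\|+\|X\|\,|Y|$. If $S$ is symmetric and $f$ has Lipschitz constant $\kappa$ on its spectrum, then
$$|f(S)|\le\kappa|S| .\tag{7}$$
Indeed, in an eigenbasis of $S$ with eigenvalues $s_j$, the entries of $[Z,f(S)]$ are $Z_{ij}(f(s_j)-f(s_i))$.

Steps 1 and 2 form new matrices from old ones and their transposes by four operations.

- Linear combinations of at most $N$ matrices, with bounded coefficients.
- Products of at most $n+3$ matrices of norm at most $1$, and squares of matrices of norm at most $3$.
- The projection $P_W$ onto a sum of cluster spaces of a symmetric operator $S$ on $V$, where $\|S\|\le9N$. This is a function of $S+(9N+1)(I-P_V)$ with Lipschitz constant at most $1/g$ on the spectrum. By (7), $|P_W|\le(|S|+(9N+1)|P_V|)/g$.
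- The essential part $U=C\,h(C^TC)$. On the spectrum, $h$ is bounded by $g^{-1/2}$ and has Lipschitz constant at most $g^{-3/2}$. By (7), $|U|\le3g^{-3/2}|C|$.

In each case the seminorm of the result is at most $\Lambda=(mn/\epsilon)^{O(1)}$ times the largest seminorm of the arguments.

Within one iteration these operations are nested to a depth bounded by an absolute constant. This is because each $T_{ba}$ is a single product, each $G_t$ is a single sum of squares, a unit system is enlarged at most twice, and the classes are treated side by side. The total depth is thus $O(\log n)$. Consequently all the final $E_{a,s}$ and $J$ have seminorm at most
$$\Lambda^{O(\log n)}\sqrt n\,\max_i\|[Z,A_i]\| .$$
An element $X\in\mathcal T$ is a combination of at most $n^2$ of the matrices in (6), with coefficients of modulus at most $\|X\|$. The inequality in (B) follows. It shows that $\mathcal T$ commutes with every matrix commuting with the data, which gives the last statement of (B).

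*Assertion (C).* If $Z\in\mathcal O(\mathcal S')$, then $\|[Z,A_i]\|\le2\operatorname{dist}(A,\mathcal S)$. By (B), Lemma 2.1 applies with $\gamma=\epsilon/100$.

*The standard form.* Let a base of dimension $D$ carry a unit system $\mathcal J$ with $d$ members. If $D<2d$, then $D=d$, and $\{Jv:J\in\mathcal J\}$ is an orthonormal basis for any unit vector $v$ in the base.

Otherwise let $\Pi$ project onto $t=\lfloor D/2d\rfloor\ge D/16$ basis vectors. The operator $\sum_JJ\Pi J^T$ commutes with $\mathcal J$, has rank at most $D/2$, and has at least $t$ eigenvalues not less than $1$. The space of its lowest cluster and the orthogonal complement are therefore invariant subspaces of dimension at most $15D/16$.

Recursion to depth $O(\log n)$ gives an orthonormal basis $\{Jv_l\}$ of the base. The vectors $E_{a,s}Jv_l$ are the columns of the matrix $Q$ in (1).

*The cost.* We keep an orthonormal basis of each base, and store its images under the $E_{a,s}$ as the columns of an orthogonal matrix $Q$. All links and bundle maps are then submatrices of the $Q^TA_iQ$, and a change of frame is one product of order $n$.

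There are $O(n/r)$ bundles and large active ranges. So one iteration takes $O(m)$ products of order $n$, and $O(m(n/r)^2)$ products and eigendecompositions of order at most $r$. The latter count includes all the $T_{ba}$, each of which is obtained from an earlier one by one product. Since $\mathsf M(n)/n^2$ is nondecreasing, an iteration costs $O(m\,\mathsf M(n))$. Step 4 costs $O(\mathsf M(n)\log n)$. ∎

**Remark.** The proper $*$-subalgebras of the algebra generated by the data form a compact set of subspaces, and none of them contains all the data. By (A) and (B), the method therefore returns exactly the generated algebra for all sufficiently small $\epsilon$. The bound on the cost does not depend on $\epsilon$.

### 3.4. Finite Precision.

Let $\omega$ be any number greater than the exponent of matrix multiplication. We use the following result of Shah [18], which builds on [2]. Given a Hermitian $S$ of order $n$ with $\|S\|\le1$, and $u>0$, a randomized algorithm computes a matrix $V$ and a real diagonal matrix $D$ with
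$$\|S-VDV^*\|\le u,\qquad\|V^*V-I\|\le u .$$
It fails with probability at most $u$ and takes $O(n^\omega\operatorname{polylog}(n/u))$ bit operations.

**Theorem 3.5.** *Let the data in Theorem 3.1 be given in binary. A randomized algorithm taking $O(mn^\omega\operatorname{polylog}(mn/\epsilon))$ bit operations returns, with probability at least $0.99$, the triples $(k_a,\ell_a,\mathbb K_a)$ of a $*$-subalgebra satisfying (A), (B) and (C), and a matrix within $\epsilon$ of an orthogonal matrix $Q$ for which (1) holds.*

*Proof:* Run the method with products and eigendecompositions accurate to $u$, and cut between computed eigenvalues which differ by at least $3g/2$. Spectral projections and essential parts are formed from the computed eigendecomposition, taking real parts. A real orthonormal basis of the range of a projection of rank $k$ is obtained by multiplying it by a Gaussian matrix with $k$ columns and taking the polar factor. With probability at least $0.999$, all these products have condition number polynomial in $mn$.

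We show by induction on the depth that the computed matrices stay close to those of an exact run. Suppose that the errors so far are at most $\theta$, where $\theta+u$ is below a sufficiently large fixed power of $\epsilon/mn$.

The computed eigenvalues are then within $g/4$ of the exact ones. So our cuts are a legitimate clustering of the exact eigenvalues, and we let the exact run use it. All branching in the method depends only on the sizes of clusters, so both runs branch in the same way. Where $\lambda_j$ is not prescribed, a computed eigenvalue in the large cluster is a legitimate value for both runs.

The computation proving (7) also gives $\|f(S)-f(\tilde S)\|_F\le\kappa\|S-\tilde S\|_F$, where $\kappa$ is a Lipschitz constant on the union of the two spectra. Thus each operation has error at most $(mn/\epsilon)^{O(1)}(\theta+u)$. If $\tilde B$ is the computed basis for an exact subspace $W$, we let the exact run choose the polar factor of $P_W\tilde B$ as its basis. The two bases differ by an amount of the same order.

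The depth, including Step 4, is $O(\log n)$. Hence $\log(1/u)=O(\log n\,\log(mn/\epsilon))$ suffices, and the operation count of Theorem 3.1 gives the stated cost. ∎

## 4. The Finest Decomposition of Inexact Data.

In Theorem 3.1 the tolerated error is a high power of $\epsilon$. We now obtain a linear relation. The quadratic form in the proof is that of Maehara and Murota [15]. We use its lowest eigenvectors as the data of the Decomposition Method, so that only a modest accuracy, independent of $\delta$, is asked of the method.

**Theorem 4.1.** *Let $A_1,\dots,A_m\in\mathcal M_n$ have arbitrary norms, and let $\delta>0$ and $0<\eta\le1/2$. There is a $*$-subalgebra $\mathcal T$ such that:*

*(A) $\|A_i-\mathsf E_{\mathcal T}(A_i)\|\le K\delta$ for every $i$, where $K=\sqrt m\,(n/\eta)^{O(\log n)}$.*

*(B) $\mathcal T$ is $\eta$-finer than every $*$-subalgebra $\mathcal S$ with $\operatorname{dist}(A,\mathcal S)\le\delta$.*

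*It can be computed deterministically at cost $O(mn^4+\mathsf M(n^2)\log n)$.*

*Proof:* Put
$$q(Z)=\sum_{i=1}^m\|[Z,A_i]\|_F^2,\qquad \sigma=\frac{800\sqrt{mn}\,\delta}{\eta},\qquad \epsilon=\frac{\eta}{400\,n^{3/2}} .$$
Diagonalize $q$ in a basis of $\mathcal M_n$ which is orthonormal for the trace inner product. Let $Z_1,\dots,Z_p$ be the basis vectors with eigenvalue at most $\sigma^2$. Since $q(I)=0$, we have $1\le p\le n^2$.

Apply Theorem 3.1 with accuracy $\epsilon$ to the $Z_j$ and their transposes. It returns a $*$-subalgebra $\mathcal B$, with $L=(n/\eta)^{O(\log n)}$. We take
$$\mathcal T=\mathcal B' .$$
Its standard form is read off as in Section 2, and the cost is as stated.

We have $\|[A_i,Z_j]\|\le\sigma$ and $\|[A_i,Z_j^T]\|=\|[A_i^T,Z_j]\|\le\sigma$. Theorem 3.1 (B), with $A_i$ in the role of $Z$, gives $\|[A_i,X]\|\le L\sigma$ for all $X\in\mathcal O(\mathcal B)$. Since $\mathcal T'=\mathcal B$, inequality (2) yields (A).

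Now let $\operatorname{dist}(A,\mathcal S)\le\delta$ and $Z\in\mathcal O(\mathcal S')$. Then $\|[Z,A_i]\|\le2\delta$, so $q(Z)\le4mn\delta^2$. Write $Z=\sum_{j\le p}c_jZ_j+Z^\perp$, with $Z^\perp$ orthogonal to $Z_1,\dots,Z_p$. We obtain
$$\|Z^\perp\|_F\le\frac{2\sqrt{mn}\,\delta}{\sigma}=\frac\eta{400},\qquad\sum_j|c_j|\le\sqrt p\,\|Z\|_F\le n^{3/2}.$$
Each $Z_j$ is within $\epsilon$ of $\mathcal B$, so $Z$ is within $\eta/200$ of $\mathcal B$. Therefore $\|[Z,X]\|\le\eta/100$ for every $X\in\mathcal O(\mathcal T)$, and Lemma 2.1 gives (B). ∎

Suppose that the $A_i$ are the symmetric cost and constraint matrices of an SDP, and replace them by $\mathsf E_{\mathcal T}(A_i)$. This changes each of them by at most $K\delta$. The map $\mathsf E_{\mathcal T}$ preserves positive semidefiniteness and inner products with the new data. So the new problem is equivalent to an SDP in $\mathcal T$ in the sense of [11], with one Hermitian block of order $k_a$ over $\mathbb K_a$ for each $a$.

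Three measures of its size can only decrease on passing to a subalgebra:

- the dimension of the space of symmetric elements, which is the number of variables;
- the order of the largest irreducible real block;
- the total order $\sum_ak_a$, which is the largest number of distinct eigenvalues of a symmetric element.

By (B), no perturbation of the data by at most $\delta$ admits a reduction to a $*$-subalgebra which is better in any one of these measures.

**Remark.** For $\eta=1/5$, the example in Section 1 shows that $K$ cannot be smaller than $n-1$. We do not know whether a polynomial in $m$ and $n$ suffices.

## 5. Distances between Orbits.

The same argument recognizes when two SDPs nearly agree up to a change of basis. Let $\mathcal R$ be a $*$-subalgebra, given by a basis. For lists $A$ and $B$, to which transposes have been appended in the same order, put
$$d(A,B)=\min_{U\in\mathcal O(\mathcal R)}\max_i\|UA_iU^T-B_i\| .$$
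Suitable choices of $\mathcal R$ give simultaneous orthogonal similarity, unitary similarity over $\mathbb C$ or $\mathbb H$, and the two-sided equivalence $A_i\mapsto U_1A_iU_2^*$ of rectangular matrices.

Approximating $d(A,B)$ is a robust orbit problem of the kind studied for tori in [3]. For the two-sided action, Allen-Zhu, Garg, Li, Oliveira and Wigderson [1] gave a polynomial-time algorithm whose error bound involves $d(A,B)^{1/\operatorname{poly}(m,n)}$. The bound below, in the arithmetic model of Section 1, is linear in $d(A,B)$.

**Theorem 5.1.** *With polynomially many arithmetic operations and symmetric eigendecompositions, we can deterministically compute $U\in\mathcal O(\mathcal R)$ such that*
$$\max_i\|UA_iU^T-B_i\|\le\sqrt m\;n^{O(\log n)}\,d(A,B).$$

*Proof:* Let $Y_1,Y_2,\dots$ be an orthonormal eigenbasis, in increasing order of eigenvalues, of the quadratic form $\sum_i\|YA_i-B_iY\|_F^2$ on $\mathcal R$. In $\mathcal M_{2n}$ put
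$$\Pi=\begin{pmatrix}I&O\\O&O\end{pmatrix},\qquad Z(Y)=\begin{pmatrix}O&O\\Y&O\end{pmatrix},\qquad C_i=\begin{pmatrix}A_i&O\\O&B_i\end{pmatrix}.$$

For each $p=1,\dots,\dim\mathcal R$, run the Decomposition Method on $\Pi,Z(Y_1),\dots,Z(Y_p)$ and their transposes, with $\epsilon=1/(4n^{3/2})$. Start from the frame whose two classes are the two halves of $\mathbb R^{2n}$, with isometries $\Pi$ and $I-\Pi$. Since $\Pi$ is one of the data, the proof of Theorem 3.1 is unchanged. Every final range lies in one half, so the resulting algebra $\mathcal B$ contains $\Pi$.

If each class has equally many ranges in the two halves, pair them and add up the corresponding matrices $E_{a,t}E_{a,s}^T$, which map the first half to the second. The sum is a matrix $Z(U)\in\mathcal B$ with $U$ orthogonal. By the last statement of Theorem 3.1 (B), $U\in\mathcal R$. We return the best $U$ found over all $p$.

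It remains to exhibit one good value of $p$. Let $U_0$ attain $d=d(A,B)$, put $\sigma=4\sqrt{mn}\,d$, and let $p$ be the number of eigenvalues not exceeding $\sigma^2$. The quadratic form is at most $mnd^2$ at $U_0$. Hence $U_0$ is within $1/4$ of the span of $Y_1,\dots,Y_p$; if $d=0$, it lies in this span. As in the proof of Theorem 4.1, $Z(U_0)$ is within $1/2$ of some $X\in\mathcal B$.

Then $(I-\Pi)X\Pi\in\mathcal B$ maps the first half bijectively onto the second. It also preserves the sum of the ranges of each class. So each class has equally many ranges in the two halves, and a matrix $U$ is produced.

Each $C_i$ commutes with $\Pi$, and its commutators with the other data of this run have norm at most $\sigma$. By Theorem 3.1 (B),
$$\|UA_iU^T-B_i\|=\|[C_i,Z(U)]\|\le n^{O(\log n)}\sigma ,$$
which is the required bound. ∎

## References

[1] Z. Allen-Zhu, A. Garg, Y. Li, R. Oliveira and A. Wigderson, "Operator scaling via geodesically convex optimization, invariant theory and polynomial identity testing," *Proceedings of the 50th ACM Symposium on Theory of Computing* (2018).

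[2] J. Banks, J. Garza-Vargas, A. Kulkarni and N. Srivastava, "Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time," *Foundations of Computational Mathematics* **23** (2023).

[3] P. Bürgisser, M. L. Doğan, V. Makam, M. Walter and A. Wigderson, "Complexity of robust orbit problems for torus actions and the abc-conjecture," *Proceedings of the 39th Computational Complexity Conference* (2024).

[4] Y. Cai and R.-C. Li, "Perturbation analysis for matrix joint block diagonalization," *Linear Algebra and Its Applications* **581** (2019).

[5] E. Christensen, "Near inclusions of $C^*$-algebras," *Acta Mathematica* **144** (1980).

[6] E. de Klerk, C. Dobre and D. V. Pasechnik, "Numerical block diagonalization of matrix $*$-algebras with application to semidefinite programming," *Mathematical Programming* **129** (2011).

[7] W. Eberly and M. Giesbrecht, "Efficient decomposition of separable algebras," *Journal of Symbolic Computation* **37** (2004).

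[8] P. de la Harpe and M. Karoubi, "Représentations approchées d'un groupe dans une algèbre de Banach," *Manuscripta Mathematica* **22** (1977).

[9] H. He and D. Kressner, "Randomized joint diagonalization of symmetric matrices," *SIAM Journal on Matrix Analysis and Applications* **45** (2024).

[10] A. Kitaev, "Almost-idempotent quantum channels and approximate $C^*$-algebras," arXiv:2405.02434 (2024).

[11] M. Kojima, S. Kojima and S. Hara, "Linear algebra for semidefinite programming," *RIMS Kôkyûroku* **1004** (1997) 1–23.

[12] T. J. Laffey, "A counterexample to Kippenhahn's conjecture on Hermitian pencils," *Linear Algebra and Its Applications* **51** (1983).

[13] D. E. Littlewood, "On unitary equivalence," *Journal of the London Mathematical Society* **28** (1953).

[14] T. Maehara and K. Murota, "A numerical algorithm for block-diagonal decomposition of matrix $*$-algebras with general irreducible components," *Japan Journal of Industrial and Applied Mathematics* **27** (2010).

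[15] T. Maehara and K. Murota, "Algorithm for error-controlled simultaneous block-diagonalization of matrices," *SIAM Journal on Matrix Analysis and Applications* **32** (2011).

[16] K. Murota, Y. Kanno, M. Kojima and S. Kojima, "A numerical algorithm for block-diagonal decomposition of matrix $*$-algebras with application to semidefinite programming," *Japan Journal of Industrial and Applied Mathematics* **27** (2010).

[17] V. V. Sergeichuk, "Unitary and Euclidean representations of a quiver," *Linear Algebra and Its Applications* **278** (1998).

[18] R. Shah, "Fast Hermitian diagonalization with nearly optimal precision," arXiv:2408.09880 (2024).

[19] M. Stessin and R. Yang, "Reducibility of linear representations, free ideals, and Kippenhahn's conjecture," arXiv:2608.14194 (2026).
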